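# Lipschitz Stability for Convex-Valued Contractions and Multivalued Mixed Variational Inequality Systems: The Optimal Constant Is Exponential in the Dimension

Claude

*Autonomous unpublished manuscript*

We determine how stably a solution can be chosen for a contractive multivalued problem with closed convex values. For each fixed $k\in(0,1)$, the best Lipschitz constant of a rule assigning a fixed point to every convex-valued $k$-contraction of Euclidean $\mathbb R^n$ is $e^{\Theta(n)}$. The best constant of a retraction onto the fixed point set has the same worst-case growth. In an arbitrary Hilbert space, the bound $M(k)^m$ holds when the values have dimension at most $m$ and the parameters lie in a Hilbert space. Consequently, under a small-gain condition, a system of mixed variational inequalities whose couplings have closed convex values of dimension at most $m$ has solution branches that are $M^m$-Lipschitz under additive perturbations. This exponential growth is unavoidable for every positive coupling strength.

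## 1. Introduction

A solution of an equilibrium problem is most useful when it changes little with the data. Li and Li [1] used the generalized $f$-projection of Wu and Huang [2] to solve a system of two mixed variational inequalities coupled by Hausdorff-Lipschitz multivalued mappings. Their perturbation theorem covers only a single-valued special case, in which the solution is unique. The multivalued system may have many solutions, and one must ask how stably one of them can be chosen. For related selection questions about parametric variational inequalities, see Han and Pang [3].

When the couplings have convex values, the system is a fixed point problem for a convex-valued contraction. Nadler [4] proved that fixed points exist, and Lim [5] showed that the fixed point *set* is Lipschitz in the data. Ricceri [6] proved that this set is an absolute retract, and Rybiński [7] obtained continuous selections of fixed points. These theorems do not bound the Lipschitz constant of a selection or of a retraction. For contraction constant $k=0$ the answer is classical. The metric projection is a nonexpansive retraction, and the Steiner point selects from compact convex subsets of $\mathbb R^n$ with the optimal constant, of order $\sqrt n$ (see [8]). However, the Steiner point of a $k$-contraction is guaranteed to be a contraction only when $k=O(n^{-1/2})$.

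In this paper we find the order of growth of the logarithm of the optimal constant for every $k\in(0,1)$. Let $\lambda(n,k)$ be the infimum of the Lipschitz constants of rules $\Phi\mapsto x(\Phi)\in\operatorname{Fix}\Phi$, defined on the $k$-contractions of Euclidean $\mathbb R^n$ with closed convex values, for the uniform Hausdorff distance. Let $\varrho(n,k)$ be the supremum, over such $\Phi$, of the least Lipschitz constant of a retraction onto $\operatorname{Fix}\Phi$. We prove that
$$\gamma_1k^6n-1\le\log\lambda(n,k)\le\gamma_2(k)\,n,\qquad \gamma_1k^6n-1\le\log\varrho(n,k)\le\gamma_2(k)\,n, \tag{1}$$
where $\gamma_1>0$ is absolute. We then transfer the upper and lower bounds to the system of [1].

The upper bound is proved by an induction with a variable length scale, an idea used by Fefferman and Shvartsman [9] for selections from convex sets. Fixed point sets need not be convex, and a single exponential bound requires $O(n)$ stages, each losing a factor independent of $n$. We achieve this with a trace-norm potential. The lower bound iterates a construction that doubles a Jacobian integral while adding a fixed number of coordinates. Accumulating distortion over separated scales is in the spirit of Burago and Kleiner [10].

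## 2. Preliminaries

Let $H$ be a real Hilbert space with closed unit ball $B$. We write $h$ for the Hausdorff distance and $CC(H)$ for the family of nonempty closed convex subsets of $H$. The dimension of a convex set is that of its affine hull. For a subspace $V$, put $B_V=B\cap V$. Products carry the Hilbert norm.

**Definition 1.** Let $0<k<1$. A *$k$-contraction* is a mapping $\Phi:H\to CC(H)$ with $h(\Phi x,\Phi y)\le k\|x-y\|$. A *$k$-family* over a metric space $(P,d)$ consists of $k$-contractions $\Phi_p$ with $h(\Phi_px,\Phi_qx)\le d(p,q)$ for all $x$. A *branch* is a mapping $x:P\to H$ with $x(p)\in\operatorname{Fix}\Phi_p$.

Iterating nearest points gives the following estimate.

**Lemma 2** (see [4, 5]). *If $\Phi$ is a $k$-contraction and $x\in H$, some $z\in\operatorname{Fix}\Phi$ satisfies $\|z-x\|\le\operatorname{dist}(x,\Phi x)/(1-k)$. Hence two $k$-contractions satisfy $h(\operatorname{Fix}\Phi,\operatorname{Fix}\Phi')\le(1-k)^{-1}\sup_xh(\Phi x,\Phi'x)$.*

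We call $P$ a *Kirszbraun space* if every Lipschitz mapping from a subset of $P$ into a Hilbert space extends to $P$ with the same constant.

**Lemma 3** (see [11, 12]). *Subsets of Hilbert spaces are Kirszbraun spaces. So is $(P,\sqrt d)$ for every metric space $(P,d)$.*

For $K\in CC(H)$ and $f$ convex and lower semicontinuous on $K$, the generalized $f$-projection $P_K^fv$ is the minimizer of $f+\frac12\|\cdot-v\|^2$ on $K$. The classical square-root estimate for metric projections takes the following form.

**Lemma 4.** *Let $f$ be finite, convex, and lower semicontinuous on each of $K,K'\in CC(H)$. Suppose that every point of either set is within $\delta$ of a point of the other at which the value of $f$ differs by at most $\ell\delta$. Then $w=P_K^fv$ and $w'=P_{K'}^fv'$ satisfy*
$$\|w-w'\|\le\|v-v'\|+\sqrt{\delta\,(2\ell+\|w-v\|+\|w'-v'\|)}.$$

*Proof.* Test the optimality condition for $w$ at the point of $K$ associated with $w'$. This gives
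$$\langle w-v,w'-w\rangle+f(w')-f(w)\ge-\delta(\ell+\|w-v\|).$$
Add the symmetric inequality and solve the resulting quadratic inequality. □

**Lemma 5.** *For real Lipschitz functions $\psi,\varphi,u,v$ on $I^3=[0,1]^3$,*
$$\Big|\int_{I^3}\psi\,d\varphi\wedge du\wedge dv\Big|\le(6\|\psi\|_\infty+\operatorname{Lip}\psi)\,\|\varphi\|_\infty\operatorname{Lip}u\,\operatorname{Lip}v .$$

*Proof.* For smooth functions, apply Stokes' theorem to $\psi\varphi\,du\wedge dv$. The general case follows by extension and mollification. □

## 3. The Perturbed Multivalued Mixed Variational Inequality System

Let $K\in CC(H)$ and let $f$ be proper, convex, and lower semicontinuous on $K$. Let $S,T:H\times H\to H$ be Lipschitz and strongly monotone in the first argument, with monotonicity constants $\mu_1,\mu_2$, and let them be $\tau_1$- and $\tau_2$-Lipschitz in the second. Let $E,F:H\to CC(H)$ be $\xi_1$- and $\xi_2$-Lipschitz for $h$. All these constants are positive.

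Given $p=(p_1,p_2)\in H^2$, we seek $x,y\in K$, $u\in E(x)$, and $v\in F(y)$ such that
$$\begin{aligned}\langle S(x,v)-p_1,z-x\rangle+f(z)-f(x)&\ge0,\quad\forall z\in K,\\ \langle T(y,u)-p_2,z-y\rangle+f(z)-f(y)&\ge0,\quad\forall z\in K.\end{aligned}\tag{2}$$
For $p=0$ this is the system of [1], with convex-valued couplings. We assume the small-gain condition
$$a_1a_2<1,\qquad a_i=\xi_i\tau_i/\mu_i. \tag{3}$$
It is implied by condition (19) of [1], since $1-\theta_i\le\rho_i\mu_i$ in the notation used there.

For given $v$, the first inequality has a unique solution $x_K(p_1,v)$. Strong monotonicity gives
$$\mu_1\|x_K(p_1,v)-x_K(p_1',v')\|\le\|p_1-p_1'\|+\tau_1\|v-v'\|. \tag{4}$$
The second inequality defines $y_K(p_2,u)$ in the same way. The next lemma is immediate from (4).

**Lemma 6.** *A quadruple $(x,y,u,v)$ solves (2) if and only if $x=x_K(p_1,v)$, $y=y_K(p_2,u)$, and $(u,v)$ is a fixed point of*
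$$\Phi_{p,K}(u,v)=E(x_K(p_1,v))\times F(y_K(p_2,u)).$$
*This mapping is a $\sqrt{a_1a_2}$-contraction for the Hilbert norm $(a_2\|u\|^2+a_1\|v\|^2)^{1/2}$.*

## 4. The Exponential Upper Bound

**Theorem 7.** *Let $(\Phi_p)_{p\in P}$ be a $k$-family in $H$ whose values have dimension at most $m$, where $m\ge1$. Assume one of the following:*

*(i) $H=\mathbb R^n$ and $P$ is arbitrary; put $\nu=n$.*

*(ii) $H$ is arbitrary and $P$ is a Kirszbraun space; put $\nu=1$.*

*Then, for every $1$-Lipschitz $y:P\to H$, there is a $\nu M(k)^m$-Lipschitz branch that equals $y(p)$ whenever $y(p)\in\operatorname{Fix}\Phi_p$. Here $M(k)$ depends only on $k$.*

Throughout this section, put
$$k'=\frac{1+k}2,\qquad\beta=\frac{1-k}8,\qquad\theta=10^{-4}(1-k)^2,\qquad g=\frac{\theta^2}{40}.$$
The number $\varepsilon>0$ is sufficiently small in terms of $k$ alone. Constants in $O(\varepsilon)$ depend on $k$ but not on $\varepsilon$. The letter $M$ denotes constants depending only on $k$ and $\varepsilon$, and $c_0$ denotes absolute constants.

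For $p,q\in P$, write $d=d(p,q)$ and $\Delta\varphi=\|\varphi(p)-\varphi(q)\|$. Fix $L\ge\nu$. A Hilbert-valued mapping on a subset of $P$ is *regular* if it is $ML$-Lipschitz. Given a regular function $r\ge0$, put $\underline r=\min\{r(p),r(q)\}$, and call $\sigma$ *slow* if $\underline r\,\Delta\sigma\le MLd$. A *gauge* is an expression
$$D=M(d+\Delta u+\underline r\,\Delta\sigma),\qquad u\text{ regular},\quad\sigma\text{ slow}.$$
In case (i), all target spaces are required to have dimension at most $Mn^2$. In each lemma, the constants $M$ in the conclusion depend on those in the hypotheses.

### 4.1. Smoothing without Loss in the Dimension

The convex minimization below is in the spirit of explicit formulas for Kirszbraun's theorem [13].

**Lemma 8.** *Let $\varphi$ be a Hilbert-valued mapping on $\Omega\subset\{r>0\}$.*

*(a) If $\Delta\varphi\le M(d+\Delta u)+\rho$, with $u$ regular and $\rho>0$ constant, there is a regular $\tilde\varphi$ with $\|\tilde\varphi-\varphi\|\le6\rho$.*

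*(b) If $\Delta\varphi\le D+\rho(p)+\rho(q)$, with $D$ a gauge, $\rho$ regular, and $0\le\rho\le Mr$, there is a regular $\tilde\varphi$ with $\|\tilde\varphi-\varphi\|\le c_0\rho$.*

*Proof.* (a) In case (ii), write the hypothesis as $\Delta\varphi\le L'd+\rho$ with $L'=ML$. On a maximal $\rho/L'$-separated subset of $\Omega$, the mapping $\varphi$ is $2L'$-Lipschitz. An extension with the same constant has the required properties.

In case (i), divide $\varphi$ by $\sqrt3\rho$ and multiply $u$ and $d$ by $M/\rho$. Then $(\Delta\varphi)^2\le(\Delta u)^2+d^2+1$. Put $w_p=(u(p),\varphi(p))\in\mathbb R^N$. For $w=(z,y)$ define
$$\psi_p(w)=\sup_{s\in\Omega}\{\|y-\varphi(s)\|^2-4\|z-u(s)\|^2-3d(p,s)^2\},$$
$$\Psi_p(w)=\psi_p(w)+5\|z-u(p)\|^2.$$
The function $\Psi_p-\|\cdot\|^2$ is a supremum of affine functions, hence convex.

Let $a=\|z-u(p)\|$ and $b=\|y-\varphi(p)\|$. The term indexed by $s$ is at most $2b^2+4a^2+2-d(p,s)^2$, and the term indexed by $p$ equals $b^2-4a^2$. Thus
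$$\|w-w_p\|^2\le\Psi_p(w)\le9\|w-w_p\|^2+2, \tag{5}$$
and only indices with $d(p,s)^2\le8\|w-w_p\|^2+2$ matter. If $d,\Delta u\le1$, it follows that
$$|\psi_p(w)-\psi_q(w)|\le c_0d\,(1+\|w-w_p\|). \tag{6}$$

Let $\zeta$ be a centered Gaussian vector with covariance $I/N$. Let $\tilde w_p$ minimize $\mathbb E\Psi_p(\cdot+\zeta)$. By (5), $\|\tilde w_p-w_p\|\le\sqrt{10}$. Differentiating the Gaussian density gives
$$\|\nabla\mathbb E\psi(w+\zeta)\|\le\big(N\,\mathbb E\psi(w+\zeta)^2\big)^{1/2}$$
for every $\psi$ of polynomial growth. Strong convexity and (6) therefore give
$$\|\tilde w_p-\tilde w_q\|\le c_0(\Delta u+\sqrt N\,d)$$
when $d,\Delta u\le1$. For other pairs this follows from $\|\tilde w_p-w_p\|\le\sqrt{10}$. Take the second component of $\tilde w_p$, undo the scaling, and use $\sqrt N\le Mn\le ML$.

(b) Put $\chi_i(s)=\max\{0,1-|\log_2s-i|\}$ for $i\in\mathbb Z$. On the set where $|\log_2r-i|\le2$ and $|\log_2\rho-j|\le2$, the mapping $(u,2^i\sigma)$ is regular. Part (a) gives a regular $\varphi_{ij}$ there, within $c_0\rho$ of $\varphi$. Set $\chi_{ij}=\chi_i(r)\chi_j(\rho)$. Define $\tilde\varphi=\sum\chi_{ij}\varphi_{ij}$ where $\rho>0$, and $\tilde\varphi=\varphi$ where $\rho=0$.

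Suppose that $\rho(q)\le\rho(p)$, and let $M'$ be a large constant. If $\rho(p)\le M'Ld$, the hypothesis directly gives $\Delta\tilde\varphi\le MLd$. Otherwise $\log_2r$ and $\log_2\rho$ change by at most $MLd/\rho(p)\le1$ between $p$ and $q$. Every term active at either point is then defined at both, and
$$\tilde\varphi(p)-\tilde\varphi(q)=\sum\chi_{ij}(q)\big(\varphi_{ij}(p)-\varphi_{ij}(q)\big)+\sum\big(\chi_{ij}(p)-\chi_{ij}(q)\big)\big(\varphi_{ij}(p)-\varphi(p)\big). \tag{7}$$
Both sums have norm at most $MLd$. □

**Lemma 9.** *Let $G_p$, $p\in\Omega\subset\{r>0\}$, be $k'$-contractions with $\sup_wh(G_pw,G_qw)\le D$ for a gauge $D$. Let $v$ be regular, with residual $e=\operatorname{dist}(v,G_pv)\le Mr$. For any $\delta>0$ depending only on $k,\varepsilon$, there is a regular $\tilde v$ with*
$$\operatorname{dist}(\tilde v,G_p\tilde v)\le\delta e,\qquad\|\tilde v-v\|\le8e/(1-k).$$

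*Proof.* The function $e$ is regular. Let $\varphi$ be the projection of $v$ onto $G_pv$. For fixed $\eta>0$, Lemma 4 gives $\Delta\varphi\le D'+\eta e(p)+\eta e(q)$, where the gauge $D'$ also involves $v$. Lemma 8(b) gives a regular $v_1$ within $c_0\eta e$ of $\varphi$. If $c_0\eta\le(1-k)/8$, then $\|v_1-v\|\le2e$ and
$$\operatorname{dist}(v_1,G_pv_1)\le c_0\eta e+k'(1+c_0\eta)e\le\tfrac{3+k}4\,e.$$
Repeat this step a number of times depending only on $k$ and $\delta$. □

### 4.2. A Trace-Norm Potential

Let $\mathcal S$ be the Hilbert space of Hilbert–Schmidt operators on $H$. Write $\|\cdot\|_1$ for the trace norm, and let $(a\otimes v)w=\langle v,w\rangle a$. For $C\in CC(H)$ of dimension at most $m$, define the closed convex sets
$$\mathcal E(C)=\overline{\operatorname{conv}}\Big\{\Big(\frac{a+a'}2,\frac{a-a'}2\otimes v\Big):a,a'\in C,\ v\in B\Big\}\subset H\times\mathcal S,$$
$$\Gamma(C)=\{(c,b,A):c\in C,\ (c+b,A)\in\mathcal E(C)\}.$$
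We call $\|c\|+\|b\|+\|A\|_1$ the *strong norm*. The operators in these sets have range in the direction space of $C$. On such operators the trace and Hilbert–Schmidt norms are equivalent. The following properties are checked on the generators.

(E1) If $(b,A)\in\mathcal E(C)$, then $b+AB\subset C$ and $\operatorname{rank}A\le m$.

(E2) Both sets increase with $C$, and $\mathcal E(sC+c)=s\mathcal E(C)+(c,0)$ for $s>0$.

(E3) If $C\subset C'+\delta B$, each point of $\mathcal E(C)$ is within $5\delta$ of a point of $\mathcal E(C')$ in the strong norm. The same holds for $\Gamma$.

For $A$ of finite rank, choose a finite-dimensional subspace $H_0$ containing the ranges of $A$ and $A^*$, and put
$$\Theta(b,A)=\|b\|+\|(I-A)|_{H_0}\|_1-\dim H_0 .$$
This is independent of $H_0$. It is convex and $1$-Lipschitz for the strong norm. Moreover, $\Theta(0,0)=0$, and $\Theta\ge-\operatorname{rank}A$ because $I-A$ is the identity on $\ker A$. On $\Gamma(C)$ we let $\Theta$ ignore the coordinate $c$.

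For $A\in\mathcal S$, let $W=((I-A)(I-A)^*)^{1/2}$ and define a seminorm by
$$N_A(e)^2=\min_v\{\|e-v\|^2+\|v-A^*v\|^2\}=\langle W^2(I+W^2)^{-1}e,e\rangle .$$
The minimizer satisfies $\|v\|\le\|e\|$. Hence $N_A(e)\le\|e\|$ and $|N_A(e)-N_{A'}(e)|\le\|A-A'\|_{\rm op}\|e\|$. Define the *defect*
$$\omega(C;b,A)=\max\Big\{\|b\|,\ \sup_{e\in C}\frac{N_A(e)}{1+\|e\|}\Big\}.$$
It increases with $C$, is $2$-Lipschitz in $C$, and is $1$-Lipschitz in $(b,A)$. A large defect allows the potential to be decreased.

**Lemma 10.** *Suppose that $0\in C$, $\sigma=(b,A)\in\mathcal E(C)$, and $\omega(C;\sigma)>\theta/2$. Then some $w\in\Gamma(3C)$ satisfies $\|w-(0,\sigma)\|\le\sqrt2$ and $\Theta(w)\le\Theta(\sigma)-5g$.*

*Proof.* If $\|b\|>\theta/2$, take $c=b/\max\{1,\|b\|\}\in C$ and $w=(c,b-c,A)$.

Otherwise there is $e\in C\cap B$ with $N_A(e)>\theta/2$. Choose $H_0$ to contain $e$, and write $I-A=WR$ on $H_0$ with $R$ orthogonal. Put $W_1=\min\{W,I\}$, $J=I-e\otimes e$, and $v=R^*W_1e\in B$. Then
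$$I-A-e\otimes v=(JW_1+W-W_1)R.$$
The Cauchy–Schwarz inequality for Hilbert–Schmidt norms gives
$$\|JW_1\|_1\le\tfrac12\operatorname{tr}(J^2W_1)+\tfrac12\operatorname{tr}W_1\le\operatorname{tr}W_1-\tfrac12\langle W_1e,e\rangle .$$
Since $\langle W_1e,e\rangle\ge N_A(e)^2$, adding $e\otimes v$ to $A$ lowers $\Theta$ by at least $\theta^2/8=5g$. Finally, $(e,e\otimes v)\in2\mathcal E(C)$, so $w=(e,b,A+e\otimes v)\in\Gamma(3C)$. □

### 4.3. The Induction

A *state of size $L$* consists of $L$-Lipschitz mappings $x:P\to H$ and $r:P\to[0,\infty)$, together with $\sigma=(b,A):P\to H\times\mathcal S$ satisfying $\underline r\,\Delta\sigma\le Ld$. It has *level $t$* if, for every $p$, there is $z\in\operatorname{Fix}\Phi_p$ with $\|z-x\|\le\varepsilon r$ and, when $r>0$, a point
$$\sigma^*\in\mathcal E\big((\Phi_pz-z)/r\big),\qquad\|\sigma^*-\sigma\|\le\theta/10,\qquad\Theta(\sigma^*)\le t. \tag{8}$$
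No regularity in $p$ is required of $z$ or $\sigma^*$.

**Lemma 11.** *Given a state of size $L\ge\nu$ and level $t$, there is a state of size $ML$ and level $t-g$. The values of $x$ and $r$ are unchanged wherever $r=0$.*

*Proof.* We first reduce the scale until the defect is large, and then apply Lemma 10. Each change in $x$ is bounded by a constant times $r$, so it extends regularly by zero to $\{r=0\}$.

On $\{r>0\}$ put $C_x=(\Phi_px-x)/r$ and $\omega(p)=\omega(C_x;\sigma)$. The function $\omega$ is slow, because $N_A(a)/(r+\|a\|)$ changes by at most $(2\Delta a+\Delta r)/\underline r$ when $a$ and $r$ vary. Let $\Omega=\{r>0,\ \omega\le4\theta\}$.

*Step 1: the values are nearly flat on $\Omega$.* By (8) and (E1),
$$AB\subset C_x+5\theta B. \tag{9}$$
Let $U$ be the spectral subspace of $W$ for $[0,1/4]$. Then $\operatorname{dist}(e,U)\le5N_A(e)$ for all $e$. Also $\|A^*v\|\ge\frac34\|v\|$ on $U$, so $A$ has at least $\dim U$ singular values in $[3/4,\infty)$.

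Let $V$ be spanned by the left singular vectors of $A$ with singular values at least $1/8$. For a unit vector $e\in V$ we have $e/8\in AB$. Thus (9) and $\omega\le4\theta$ give $N_A(e)\le80\theta$, whence $\operatorname{dist}(e,U)\le400\theta<1$. It follows that $\dim V=\dim U$, that $A$ has no singular value in $[1/8,3/4)$, and that $\|P_U-P_V\|_{\rm op}\le400\theta$. Therefore
$$\tfrac34B_V\subset C_x+5\theta B,\qquad\operatorname{dist}(a,V)\le420\theta(1+\|a\|)\quad(a\in C_x), \tag{10}$$
$$N_A(e)\ge\|e\|/6\quad(e\in V^\perp). \tag{11}$$

The gap also gives
$$\|P_{V(p)}-P_{V(q)}\|_{\rm op}\le4\Delta\sigma, \tag{12}$$
as in Wedin's theorem [14]. Indeed, let $\Pi,R$ be the left and right singular projections at $p$, and use primes at $q$. The identity
$$(I-\Pi')AR=(I-\Pi')(A-A')R+A'(I-R')R$$
yields $\frac34\|(I-\Pi')\Pi\|_{\rm op}\le\Delta\sigma+\frac18\|(I-R')R\|_{\rm op}$. Combine this with the same inequality for the adjoints, and then interchange $p$ and $q$.

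*Step 2: a transversal slice.* For $p\in\Omega$, let $\hat w$ be the projection of $w$ onto $x+\beta rB$, and set
$$G_pw=\Phi_p\hat w\cap(x+V^\perp).$$
The set $C'=(\Phi_p\hat w-x)/r$ satisfies $h(C',C_x)\le k\beta$. By (10), every $a\in C'\cap V^\perp$ obeys $\|a\|\le k\beta+420\theta(1+\|a\|+\beta)$. This forces $\|a\|\le\beta$, so $G_pw\subset x+\beta rB$.

We also have $\frac34B_V\subset C'+\beta B$. Comparing support functions, we see that the projection of $C'\cap(\frac34B_V+\beta B)$ onto $V$ contains $\frac12B_V$. In particular, $G_pw\ne\emptyset$. We claim that
$$\operatorname{dist}(a_0,C'\cap V^\perp)\le(1+2\beta+2\|a_0\|)\operatorname{dist}(a_0,C')\quad(a_0\in V^\perp). \tag{13}$$
Let $a\in C'$ be nearest to $a_0$, at distance $\delta$, and put $v=P_Va$. If $v\ne0$, choose $a'\in C'$ with $P_Va'=-v/(2\|v\|)$ and $\operatorname{dist}(a',V)\le\beta$. For $s=2\|v\|/(1+2\|v\|)\le2\delta$, the point $(1-s)a+sa'$ lies in $V^\perp$. Its distance from $a_0$ is at most $\delta+s(\beta+\|a_0\|)$. This proves (13).

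By (13), $G_p$ is a contraction with constant $k(1+4\beta)\le k'$. Next we show that
$$\sup_wh(G_pw,G_qw)\le D:=c_0(d+\Delta x+\Delta r+\underline r\,\Delta\sigma). \tag{14}$$
Project $a\in G_pw$ onto $x(q)+V(q)^\perp$, obtaining $a_0$. By (12), both $\|a-a_0\|$ and the distance from $a_0$ to the unsliced value at $q$ are bounded by an expression of the form $D$. If $\|a_0-x(q)\|\le r(q)$, apply (13) at $q$. Otherwise $r(q)\le2(\Delta x+\Delta r)$, and the inclusions $Gw\subset x+\beta rB$ suffice. This proves (14).

Put $Z=\operatorname{Fix}G_p\subset\operatorname{Fix}\Phi_p$ and $\rho=\operatorname{diam}Z\le r$. By Lemma 2 and (14), $\rho$ is regular. By Lemma 2 and (13), we may choose $\varphi(p)\in Z$ in the ball with center $x$ and radius $8\varepsilon r/(1-k)$. It satisfies $\Delta\varphi\le MD+\rho(q)$.

Apply Lemma 8(b) to $\varphi$, and project the result onto that ball. We obtain a regular mapping within $c_0\rho$ of $\varphi$ and within $O(\varepsilon)r$ of $x$. Its residual for $G_p$ is at most $\min\{c_0\rho,O(\varepsilon)r\}$. Lemmas 9 and 2 now give a regular $x'$ on $\Omega$ and points $z'\in Z$ such that
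$$\|x'-x\|=O(\varepsilon)r,\qquad\|x'-z'\|\le\varepsilon\rho. \tag{15}$$

*Step 3: changing the scale.* On $\Omega$, let $\alpha_1$ and $\alpha_2$ be the truncations to $[0,1]$ of $2-\omega/\theta$ and $3-\omega/\theta$. Set
$$r_1=r+\alpha_1(\rho-r),\qquad x_1=x+\alpha_2(x'-x),$$
and make no change outside $\Omega$.

These mappings are regular. On $\Omega$, each correction is a bounded slow function times a regular mapping of norm at most $r$. If $\alpha_2(p)>0$ and $q\notin\Omega$, then $r(q)=0$ or $\Delta\omega\ge\theta$. In either case $r(p)\le MLd$. Since $r_1\le r$, the mapping $\sigma$ is slow also for $r_1$.

Put $z_1=z'$ where $\omega\le2\theta$, and $z_1=z$ elsewhere. Then $\|z_1-x_1\|=O(\varepsilon)r_1$ and $\|z_1-z\|=O(\varepsilon)r$. In particular, $x_1$ is a fixed point where $r_1=0$.

Where $r_1>0$, put $C=(\Phi_pz_1-z_1)/r_1$. This set contains $0$, so it contains $(\Phi_pz_1-z_1)/r$. By (E2) and (E3), there is $\sigma_1^*\in\mathcal E(C)$ within $O(\varepsilon)$ of $\sigma^*$ in the strong norm. We claim that
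$$\omega(C;\sigma_1^*)>\theta/2. \tag{16}$$
If $\omega(p)\ge\theta$, monotonicity gives $\omega(C;\sigma)\ge\theta-O(\varepsilon)$.

If $\omega(p)<\theta$, then $r_1=\rho$. Choose $z''\in Z$ with $\|z''-z_1\|\ge\rho/3$, and choose $a\in G_pz_1$ with $\|a-z''\|\le k'\|z''-z_1\|$. The vector $e=(a-z_1)/\rho$ lies in $C\cap V^\perp$ and satisfies $(1-k)/6\le\|e\|\le2$. By (11), $\omega(C;\sigma)\ge(1-k)/108\ge\theta$. In both cases (16) follows from $\|\sigma_1^*-\sigma\|\le\theta/10+O(\varepsilon)$.

From now on write $x,r,z$ for $x_1,r_1,z_1$, and work on $\{r>0\}$.

*Step 4: lowering the potential.* On the band $|\log_2r-i|\le2$, put $s=2^{i-4}$ and $C_i=(\Phi_px-x)/s$. Then $4\le r/s\le64$ and $h(C_i,(r/s)C)=O(\varepsilon)$. By (16), Lemma 10, and (E3), the set $\Gamma(C_i)$ has a point within distance $3$ of $(0,\sigma)$ at which $\Theta\le t-4g$. Define
$$\varphi_i=P^{f_t}_{\Gamma(C_i)}(0,\sigma),\qquad f_t=\frac9{2g}\max\{\Theta,t-4g\}.$$
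Comparison with that point gives $\|\varphi_i-(0,\sigma)\|\le3$ and $\Theta(\varphi_i)\le t-3g$.

By (E3) and Lemma 4, $\Delta\varphi_i\le\Delta\sigma+M\sqrt{(d+\Delta x)/s}$. Hence
$$\Delta(s\varphi_i)\le M\big(d+\Delta x+\Delta(s\sigma)\big)+\varepsilon s.$$
Lemma 8(a) gives $\tilde\varphi_i$ within $6\varepsilon$ of $\varphi_i$ such that $s\tilde\varphi_i$ is regular on the band. Put
$$(c,\sigma^+)=\sum_i\chi_i(r)\tilde\varphi_i .$$
This mapping is within distance $4$ of $(0,\sigma)$, and it is slow. Indeed, for pairs with $r(p)\le M'Ld$, use this bound and the slowness of $\sigma$. For other pairs, argue as in (7), subtracting $(0,\sigma(p))$ in the second sum.

By (E2), (E3), and convexity, $(c,\sigma^+)$ is within $O(\varepsilon)$ of a point
$$(c^*,\bar\sigma)\in\Gamma(64C),\qquad\Theta(\bar\sigma)\le t-3g+O(\varepsilon). \tag{17}$$
In other words, $0\in64C-c^*$ and $\bar\sigma\in\mathcal E(64C-c^*)$.

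*Step 5: moving the fixed point.* Put $\bar c=x+rc/64$, which is regular, and put $r^+=\varepsilon r/64$. For the contractions $w\mapsto(1-\varepsilon)\Phi_pw+\varepsilon\bar c$, the residual of $x$ is $O(\varepsilon)r$. Lemma 9 gives a regular $x_2$ and points $a\in\Phi_px_2$ with
$$\|x_2-x\|=O(\varepsilon)r,\qquad\|x_2-(1-\varepsilon)a-\varepsilon\bar c\|\le\varepsilon^2r.$$
By convexity, $\Phi_px_2\supset(1-\varepsilon)a+\varepsilon\Phi_px_2$. Also, $64(\Phi_px_2-\bar c)/r$ is within Hausdorff distance $O(\varepsilon)$ of $64C-c^*$. Therefore
$$64C-c^*\subset(\Phi_px_2-x_2)/r^++O(\varepsilon)B. \tag{18}$$
The left side contains $0$, so $\operatorname{dist}(x_2,\Phi_px_2)=O(\varepsilon)r^+$. Lemmas 9 and 2 give a regular $x^+$ and points $z^+\in\operatorname{Fix}\Phi_p$ with
$$\|x^+-x_2\|=O(\varepsilon)r^+,\qquad\|z^+-x^+\|\le\varepsilon r^+.$$
Thus (18) remains true with $z^+$ in place of $x_2$. By (17) and (E3), the set $\mathcal E((\Phi_pz^+-z^+)/r^+)$ has a point within $O(\varepsilon)$ of $\sigma^+$ at which $\Theta\le t-3g+O(\varepsilon)$. For $\varepsilon$ small in terms of $k$, the state $(x^+,r^+,\sigma^+)$ has level $t-g$. □

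*Proof of Theorem 7.* Start with
$$x=y,\qquad r=\frac{\operatorname{dist}(y,\Phi_py)}{(1-k)\varepsilon},\qquad\sigma=0.$$
By Lemma 2, this state has size $M\nu$ and level $0$. Apply Lemma 11 exactly $\lfloor m/g\rfloor+1$ times. The resulting state has size at most $\nu M^{m/g+2}$ and level less than $-m$. Since $\Theta\ge-m$ on every $\mathcal E(C)$, its function $r$ vanishes identically. Its mapping $x$ is therefore a branch, and it agrees with $y$ wherever the initial $r$ vanished. □

## 5. The Exponential Lower Bound

In the next lemma, each new contribution is chosen nearly orthogonal to the sum of the earlier ones. This device recalls Blackwell's approachability argument [15].

**Lemma 12.** *Let $Q\ge2$ be an integer and let $\eta>0$. There are a bounded $1$-Lipschitz mapping $C$ from $\mathbb R^2$ to the compact convex subsets of $\mathbb R^{2Q^3}$, and smooth mappings $Y_1,Y_2:\mathbb R^2\to\mathbb R^{2Q^3}$ with $\|Y_l\|\le1$, such that*
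$$\big|\langle y,\partial_1Y_1(s)+\partial_2Y_2(s)\rangle-\sqrt Q/4\big|\le\eta\qquad(s\in\mathbb R^2,\ y\in C(s)). \tag{19}$$

*Proof.* Regard $\mathbb C^{jQ}$ as a real Euclidean space. Given nonzero frequencies $\xi_a\in\mathbb R^2$, one for each complex coordinate, put
$$U(s)y=(e^{\mathrm i\langle\xi_a,s\rangle}y_a)_a,\qquad J(w,y)=\nabla_s\langle w,U(s)y\rangle\big|_{s=0}.$$
We construct frequencies and compact convex bodies $K_j\subset\mathbb C^{jQ}$ with three properties:

(a) each $y\in\partial K_j$ has a unique outer unit normal $w(y)$;

(b) $\|J(w(y),y)\|\le\ell_j:=(2+9j/Q^2)^{1/2}$ on $\partial K_j$;

(c) $\big|\sum_a\|\xi_a\|\operatorname{Re}y_a-j\big|<\eta$ on $K_j$.

It suffices to find a compact convex set satisfying (c), and satisfying (b) for all outer unit normals. Adding a small ball then gives (a), preserves (c), and preserves (b) because $J(w,w)=0$.

Let $e_q=(\cos(\pi q/Q),\sin(\pi q/Q))$ for $1\le q\le Q$. For $j=1$, use these frequencies and the single point $(1,0,\dots,0)$.

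Suppose that $K_j$ is given, and write $\ell=\ell_j$. For $y\in\partial K_j$, let $z(y)\in\mathbb R^Q$ be the probability vector proportional to
$$\max\{0,\ 2\ell/Q-|\langle e_q,J(w(y),y)\rangle|\},\qquad1\le q\le Q.$$
One of these inner products has modulus at most $\pi\ell/(2Q)$, so $z$ is well defined and continuous. For $\delta>0$, give the $Q$ new coordinates the frequencies $e_q/\delta$, and put
$$K^\delta=\operatorname{conv}\{(y,\delta z(y)):y\in\partial K_j\}.$$
This set satisfies (c) for $j+1$.

Since $J$ is linear in the point, it suffices to check (b) for a unit vector $(w,w')$ and a generator that maximizes the corresponding linear functional. The new value of $J$ is
$$J(w,y)+\sum_qz_q(y)\operatorname{Im}(w_q')\,e_q. \tag{20}$$
Consider any limit of such triples $(w,w',y)$ as $\delta\to0$. In the limit, $y$ maximizes $\langle w,\cdot\rangle$ on $K_j$, so $w=\|w\|w(y)$. Put $b=\|w'\|$. The squared norm of (20) is then at most
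$$(1-b^2)\ell^2+\frac{4b\ell}Q+b^2\le\ell^2-\frac{b^2\ell^2}2+\frac{4b\ell}Q\le\ell^2+\frac8{Q^2}.$$
By compactness, (b) holds for $K^\delta$ when $\delta$ is small. This completes the induction.

Take $j=Q^2$ and $C(s)=\frac14U(s)K_j$. For a unit vector $w$, the function $s\mapsto\max_{y\in K_j}\langle w,U(s)y\rangle$ is Lipschitz. At a point of differentiability its gradient is $J(U(-s)w,y)$ for a maximizer $y$, and has norm at most $\sqrt{11}$. Hence $C$ is $1$-Lipschitz.

Finally, put $Y_l=-Q^{-3/2}\partial_l\big[U(s)(\|\xi_a\|^{-1})_a\big]$. Then $\|Y_l\|\le1$ and
$$\partial_1Y_1+\partial_2Y_2=Q^{-3/2}U(s)(\|\xi_a\|)_a.$$
Property (c) gives (19). □

**Theorem 13.** *Let $0<k<1$, $Q=\lceil(480/k)^2\rceil$, $N\ge1$, and $n\ge3+2Q^3N$. Put $\Lambda=2^{(N-1)/3}$. There is a $k$-contraction $\Phi$ of $\mathbb R^n$ with uniformly bounded values such that:*

*(i) the $k$-family $\Phi_p=(p,0)+\Phi$, $p\in I^3$, has no $\Lambda$-Lipschitz branch;*

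*(ii) there is no $\Lambda$-Lipschitz retraction of $\mathbb R^n$ onto the fixed point set of the $k$-contraction $(I^3\times\{0\})+\Phi$.*

*Proof.* We may assume that $n=3+2Q^3N$, setting any additional components of $\Phi$ equal to zero. Write $x=(x_0,\dots,x_N)$, where $x_0=(t,u_0,v_0)\in\mathbb R^3$ and $x_l\in\mathbb R^{2Q^3}$ for $l\ge1$. Put
$$|x|_i^2=\sum_{l\le i}4^{l-i}\|x_l\|^2,\qquad\delta=\frac{k}{20\Lambda\sqrt N}.$$
Fix $C,Y_1,Y_2$ from Lemma 12 with $\eta=\Lambda^{-3}$.

We construct mappings $G_l$, depending only on $x_0,\dots,x_{l-1}$, with compact convex values in $\delta B$ and with
$$h(G_lx,G_lx')\le\tfrac k2|x-x'|_{l-1}+\delta\|x-x'\|. \tag{21}$$
Call a mapping $X=(X_0,\dots,X_i)$ on $I^3$ *admissible* if it is $\Lambda$-Lipschitz, $\|X_0(p)-p\|\le1/20$, and $X_l\in G_l(X_0,\dots,X_{l-1})$ for $1\le l\le i$.

Together with the $G_l$ we construct finite sums
$$\Xi_i=\sum_j\psi_j\,dt\wedge du_j\wedge dv_j \tag{22}$$
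in the variables $x_0,\dots,x_i$. The $\psi_j$ are smooth, satisfy $0\le\psi_j\le1$, and have pairwise disjoint compact supports. The mappings $f_j=(u_j,v_j)$ are linear, with $\|f_j(x)\|\le|x|_i$. These conditions give $|X^*\Xi_i|\le\Lambda^3$ almost everywhere. We shall ensure that
$$\int_{I^3}X^*\Xi_i>2^{i-1}\quad\text{for every admissible }X. \tag{23}$$

For $i=0$, take $\Xi_0=\psi\,dt\wedge du_0\wedge dv_0$, where $\psi$ is supported in $(1/20,19/20)^3$ and has integral greater than $1/2$. The degree of $X_0$ is one at each point of that open cube. The change of variables formula gives (23).

Suppose that stage $i$ is complete. All errors below are uniform over admissible mappings.

*Step 1: amplification.* Choose smooth functions $0\le\zeta_j\le1$ with disjoint compact supports and with $\zeta_j=1$ on $\operatorname{supp}\psi_j$. Define
$$G_{i+1}(x)=\tfrac k2\,\varepsilon\,\zeta_j(x)\,C(f_j(x)/\varepsilon)\quad\text{on }\operatorname{supp}\zeta_j,$$
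and $G_{i+1}(x)=\{0\}$ elsewhere. For small $\varepsilon$, the values lie in $\delta B$ and (21) holds locally. It holds globally by subdivision of segments.

Write $y=x_{i+1}$, evaluate $Y_l$ and its derivatives at $f_j/\varepsilon$, and put
$$\alpha_j=\langle y,Y_1\rangle\,dv_j-\langle y,Y_2\rangle\,du_j,\qquad\omega_j=\langle Y_1,dy\rangle\wedge dv_j-\langle Y_2,dy\rangle\wedge du_j.$$
Then
$$d\alpha_j=\omega_j+\varepsilon^{-1}\langle y,\partial_1Y_1+\partial_2Y_2\rangle\,du_j\wedge dv_j.$$
Along an admissible mapping, the coefficients of $\alpha_j$ tend uniformly to zero with $\varepsilon$. Lemma 5 gives $\int X^*(\psi_j\,dt\wedge d\alpha_j)\to0$. Let $\Xi'=-\sum_j\psi_j\,dt\wedge\omega_j$. By (19) and $k\sqrt Q/8\ge60$, we may fix $\varepsilon$ so small that
$$\int X^*\Xi'\ge60\int X^*\Xi_i-1. \tag{24}$$

*Step 2: freezing the coefficients.* Take a fine smooth partition of unity $(\vartheta_a)_{a\in\mathbb Z^2}$ on $\mathbb R^2$, adapted to a square grid, such that distinct indices congruent modulo $2$ have disjoint supports. Insert $\sum_a\vartheta_a(f_j)=1$ into $\Xi'$. In each term, replace $Y_l(f_j/\varepsilon)$ by its value $Y_l^a$ at a point of $\operatorname{supp}\vartheta_a$. Multiply also by a smooth compactly supported cutoff in $y$ that equals one on $B$.

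In this way $\frac12\Xi'$ is approximated, uniformly on $\{\|y\|\le1\}$ and as closely as desired, by a finite sum of forms $\psi'\,dt\wedge du'\wedge dv'$. Here $0\le\psi'\le1$ and
$$(u',v')=(-\langle Y_1^a,y\rangle,\ v_j/2)\quad\text{or}\quad(\langle Y_2^a,y\rangle,\ u_j/2).$$
These linear mappings are bounded by $|\cdot|_{i+1}$. The terms fall into eight classes, according to $a$ modulo $2$ and the two alternatives. Within each class the supports are disjoint.

*Step 3: separating the classes.* Choose eight smooth $1$-periodic functions $\chi_c:\mathbb R\to[0,1]$ with disjoint supports, each of mean $1/10$. Multiply the terms in class $c$ by $\chi_c(t/s)$, and let $\Xi_{i+1}$ be the resulting sum. It has the form (22).

The form $(\chi_c(t/s)-1/10)\,dt$ is the differential of a function bounded by $s$. By Lemma 5, as $s\to0$ the integral of each term tends to one tenth of its previous value. Choose first the grid and then $s$ sufficiently small. By (24),
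$$\int X^*\Xi_{i+1}\ge3\int X^*\Xi_i-\tfrac14>2^i.$$
This completes the induction. At stage $N$, (23) contradicts $|X^*\Xi_N|\le\Lambda^3=2^{N-1}$. Hence no admissible mapping exists at that stage.

Now put $\Phi x=\{0\}\times G_1x\times\dots\times G_Nx$. Since $\sum_i|x|_i^2\le\frac43\|x\|^2$, (21) bounds its Lipschitz constant by $k/\sqrt3+\delta\sqrt N\le k$.

A $\Lambda$-Lipschitz branch in (i) would be admissible. Suppose that $R$ is a $\Lambda$-Lipschitz retraction as in (ii). For $p\in I^3$, choosing the coordinates successively gives a fixed point $z$ with $z_0=p$ and $\|z-(p,0)\|\le\delta\sqrt N$. Hence $\|R(p,0)-z\|\le\Lambda\delta\sqrt N\le1/20$. Thus $X(p)=R(p,0)$ would be admissible as well. □

## 6. Optimal Stability Theorems

**Theorem 14.** *The estimates (1) hold for all $n\ge1$ and $0<k<1$.*

*Proof.* For the upper bound on $\lambda$, apply Theorem 7(i), with $y=0$, to each class of contractions at finite uniform distance from one another. For $\varrho$, apply Theorem 7(ii) to a constant family, with $P=H$ and $y(p)=p$.

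For the lower bounds, apply Theorem 13 with $N=\lfloor(n-3)/(2Q^3)\rfloor$. Both logarithms are at least $\frac{\log2}3\big(\frac n{2Q^3}-3\big)$. When $N<1$ this is trivial, because $\lambda,\varrho\ge1$. Finally, $Q^3\le c_0k^{-6}$. □

**Theorem 15.** *Assume the hypotheses of Section 3, including (3). Suppose that the values of $E$ and $F$ have dimension at most $m$, where $m\ge1$. There is a constant $M$, depending only on $\mu_i,\tau_i,\xi_i$, for which (i) and (ii) hold.*

*(i) Every solution of (2), at any value of $p$, lies on an $M^m$-Lipschitz solution mapping $p\mapsto(x,y,u,v)$ defined on all of $H^2$.*

*(ii) Let $p=0$, let $f$ be convex and Lipschitz on $H$, and let $E,F$ have bounded values. For the sets $K\in CC(H)$ contained in a fixed ball, solutions $w(K)$ of (2) can be chosen so that*
$$\|w(K)-w(K')\|\le M_1M^m\sqrt{h(K,K')}.$$
*Here $M_1$ depends only on $\mu_i,\tau_i,\xi_i$, the Lipschitz constant of $f$, and bounds for $S,T$ on a bounded set determined by the ball and by $E,F$.*

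*(iii) The exponential growth in (i) is necessary. For every $k\in(0,1)$ and all sufficiently large $m$, there is such a system in $\mathbb R^m$, with $\mu_i=\tau_i=\xi_2=1$ and $\xi_1=k$, whose solution mappings all have Lipschitz constant at least $\exp(\gamma_1k^6m-1)$.*

*Proof.* (i) By Lemma 6 and (4), the mappings $\Phi_{p,K}$ form a $\sqrt{a_1a_2}$-family over $H^2$, after the parameter norm is multiplied by a constant. Their values have dimension at most $2m$. Apply Theorem 7(ii) with the constant initial mapping given by the prescribed solution, and recover $x,y$ from (4).

(ii) Choose a closed ball containing all values of $E,F$ on the fixed ball. In the definition of $\Phi_{0,K}$, first project $u$ and $v$ onto it. This preserves the fixed points and the contraction estimate. Let $x=x_K(0,v)$ and $x'=x_{K'}(0,v)$. Testing the two inequalities as in Lemma 4 gives
$$\mu_1\|x-x'\|^2\le h(K,K')\big(2\operatorname{Lip}f+\|S(x,v)\|+\|S(x',v)\|\big),$$
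and similarly for $y$. The modified mappings therefore form a contraction family for a constant multiple of the metric $\sqrt h$. Lemma 3 and Theorem 7(ii) apply.

(iii) Take $K=H=\mathbb R^m$, $f=0$, $S(x,v)=x-v$, $T(y,u)=y-u$, and $F(y)=\{y\}$. Let $E$ be the contraction $\Phi$ of Theorem 13, with $n=m$ and $N$ as in the proof of Theorem 14. For $p_2=0$, system (2) reduces to $x\in p_1+\Phi x$. Theorem 13(i) gives the conclusion. □

*Remark 16.* We compare these results with the earlier ones.

(i) Theorem 15(ii) gives stability under perturbation of the constraint set for the multivalued system, with convex values of bounded dimension. In [1], such perturbations are treated only when $E=F=I$.

(ii) For values of bounded dimension in Hilbert spaces, Theorem 7 makes the retractions of [6] Lipschitz. The dimension hypothesis cannot be omitted. Rescale the examples of Theorem 13(ii) so that their values lie in balls of summable radii, and take their product. This gives, for every $k\in(0,1)$, a $k$-contraction of $\ell_2$ with compact convex values whose fixed point set is not a Lipschitz retract. Indeed, a Lipschitz retraction would induce retractions onto all the factors with one common constant.

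(iii) We have not determined the base of the exponential in (1) as a function of $k$. Nor do we claim that the factor $M^m$ is necessary in the Hölder estimate of Theorem 15(ii).

## References

[1] X. Li and X.-s. Li, "A new system of multivalued mixed variational inequality problem," *Abstract and Applied Analysis*, vol. 2014, 2014.

[2] K.-Q. Wu and N.-J. Huang, "The generalised $f$-projection operator with an application," *Bulletin of the Australian Mathematical Society*, vol. 73, pp. 307–317, 2006.

[3] S. Han and J.-S. Pang, "Continuous selections of solutions to parametric variational inequalities," Optimization Online, 2023.

[4] S. B. Nadler Jr., "Multi-valued contraction mappings," *Pacific Journal of Mathematics*, vol. 30, pp. 475–488, 1969.

[5] T.-C. Lim, "On fixed point stability for set-valued contractive mappings with applications to generalized differential equations," *Journal of Mathematical Analysis and Applications*, vol. 110, pp. 436–441, 1985.

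[6] B. Ricceri, "Une propriété topologique de l'ensemble des points fixes d'une contraction multivoque à valeurs convexes," *Atti della Accademia Nazionale dei Lincei, Rendiconti*, vol. 81, pp. 283–286, 1987.

[7] L. E. Rybiński, "An application of the continuous selection theorem to the study of the fixed points of multivalued mappings," *Journal of Mathematical Analysis and Applications*, vol. 153, pp. 391–396, 1990.

[8] K. Przesławski and D. Yost, "Continuity properties of selectors and Michael's theorem," *Michigan Mathematical Journal*, vol. 36, pp. 113–134, 1989.

[9] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," *Geometric and Functional Analysis*, vol. 28, pp. 1641–1705, 2018.

[10] D. Burago and B. Kleiner, "Separated nets in Euclidean space and Jacobians of biLipschitz maps," *Geometric and Functional Analysis*, vol. 8, pp. 273–282, 1998.

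[11] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, vol. 22, pp. 77–108, 1934.

[12] G. J. Minty, "On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions," *Bulletin of the American Mathematical Society*, vol. 76, pp. 334–339, 1970.

[13] D. Azagra, E. Le Gruyer, and C. Mudarra, "Kirszbraun's theorem via an explicit formula," *Canadian Mathematical Bulletin*, vol. 64, pp. 142–153, 2021.

[14] P.-Å. Wedin, "Perturbation bounds in connection with singular value decomposition," *BIT*, vol. 12, pp. 99–111, 1972.

[15] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, pp. 1–8, 1956.
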